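# How Local Can a Heterogeneity Assumption Be? A Sharp Threshold for Distributed Convex Optimization with Intermittent Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local updates provably help when the machines' gradients are close everywhere, and provably do not when they are close only at the optimum. We ask what happens in between. Suppose that $M$ smooth convex objectives agree within distance $r$ of the optimum, which is at distance at most $B$ from the initialization. We show that the min-max error after $R$ communication rounds has a phase transition at $r=(1-1/M)B$. Below this radius the error is of order $R^{-2}$ for any amount of local computation, so accelerated mini-batch SGD is optimal among all randomized algorithms. With enough local computation, the error is of order $R^{-5}$ at the critical radius and of order $\theta^{2R}$ above it, where $\theta=(M-1)(B-r)/r$. All three rates are tight up to factors depending only on $M$ and $r/B$. The fast rates come from a new local-update method. Local gradient descent, with any outer step-size, stays at order $1/R$ or worse for every $r<B$.

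## 1 Introduction

We study $M\ge2$ machines that jointly solve

$$\min_{x\in\mathbb R^d}\Big(F(x):=\frac1M\sum_{m\in[M]}F_m(x)\Big),\tag{1}$$

where machine $m$ has gradient access to the smooth convex objective $F_m$. Communication is intermittent (Woodworth et al., 2018): there are $R$ rounds, and each machine computes $K$ gradients per round.

The value of this local computation depends on how similar the objectives are. Patel et al. (2024) express the usual first-order similarity conditions as a single assumption, $\|\nabla F_m-\nabla F\|\le\zeta$ on a domain $\mathcal X$. When $\mathcal X=\mathbb R^d$, local SGD can beat mini-batch SGD (Woodworth et al., 2020), but the assumption is very strong. The weakest choice is the set of optima $\mathcal X=S^\star$ (Khaled et al., 2020; Koloskova et al., 2020; Glasgow et al., 2022). There, Patel et al. (2024) proved that no zero-respecting algorithm beats accelerated mini-batch SGD, even when $\zeta=0$. They also obtained upper bounds when $\mathcal X$ is a ball containing the initialization and every iterate.

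Later work sought a middle ground by comparing Hessians in place of gradients, again over the whole space (Patel et al., 2026; Tovmasyan et al., 2026). We vary the domain instead. It is natural to hope that machines may disagree about distant models, provided they agree about all models reasonably near the best one. To our knowledge, nobody has asked how far from the optimum this agreement must extend. Our findings are as follows.

**1. Exact agreement on a large ball can be worthless.** Let $r_c:=(1-1/M)B$. For every $r<r_c$, accelerated mini-batch SGD remains min-max optimal (Theorem 2 and Corollary 1). In particular:

> ***Local computation cannot improve the worst-case rate even if all machines have the same unique minimizer and identical objectives within distance $0.49B$ of it. With more than $100$ machines, the same holds for $0.99B$.***

This extends the lower bound of Patel et al. (2024) from $r=0$ to the largest possible range of radii, and from zero-respecting algorithms to all randomized ones.

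**2. Beyond $r_c$, convergence is exponential.** For $r>r_c$ we give a simple method whose error decays geometrically in $R$, down to a floor of order $1/K$ (Theorem 3). It needs no strong convexity and tolerates approximate agreement. The base of the exponential is exactly optimal. Local gradient descent gains nothing from crossing the threshold (Proposition 1).

**3. The threshold has its own exponent.** At $r=r_c$ the min-max error for large $K$ is of order $R^{-5}$, with no logarithmic gap (Theorems 2 and 4).

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide factors depending only on $M$ and $r/B$, while $\preceq$ hides numerical constants. Norms are Euclidean, and $\mathbb B(x,r)$ is the closed ball of radius $r$ around $x$. We write $\operatorname{avg}_m$ for $\frac1M\sum_{m\in[M]}$ and $\operatorname{avg}_{n\ne m}$ for $\frac1{M-1}\sum_{n\neq m}$.

## 2 Setting and Preliminaries

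Each $F_m$ is convex and $H$-smooth. The set $S^\star$ of minimizers of $F$ is non-empty and contained in $\mathbb B(0,B)$, and $F^\star$ is the optimal value. Gradient oracles are unbiased with variance at most $\sigma^2$. We take $\sigma=0$ unless stated otherwise.

**Assumption 1 (Bounded Heterogeneity Near the Optima).** With $\mathcal X_r:=\{x:\operatorname{dist}(x,S^\star)\le r\}$,
$$\sup_{x\in\mathcal X_r,\ m\in[M]}\|\nabla F_m(x)-\nabla F(x)\|\le\zeta .$$

We call the resulting class $\mathcal P^{H,B,\sigma}_{\zeta,r}$. It shrinks as $r$ grows, and $r=0$ and $r=\infty$ give the two settings from the introduction.

An algorithm knows the parameters of the class and may be randomized. In each round, every machine adaptively queries its own oracle at $K$ arbitrary points, after which the machines share everything they have seen. The output $\hat x$ is any function of the final transcript. The min-max error under exact agreement is

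$$\mathcal E(r,K,R):=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\mathcal P^{H,B,0}_{0,r}}\ \mathbb E[F(\hat x)]-F^\star .$$

| Gradients agree on | Type of result (reference) | Bound |
|---|---|---|
| $S^\star$ | Local GD lower bound (Patel et al., 2024) | $HB^2/R$ |
| $S^\star$ | Zero-respecting lower bound (Patel et al., 2024) | $HB^2/R^2$ |
| $\mathbb R^d$ | Local GD upper bound (Woodworth et al., 2020) | $HB^2/(KR)$ |
| $\mathcal X_r$, $r<B$ | Local GD lower bound (Proposition 1) | $H(B-r)^2/R$ |
| $\mathcal X_r$, $r<r_c$ | Min-max error, any $K$ (Theorem 1) | $HB^2/R^2$ |
| $\mathcal X_r$, $r=r_c$ | Min-max error, large $K$ (Theorem 1) | $HB^2/R^5$ |
| $\mathcal X_r$, $r_c<r<B$ | Min-max error, large $K$ (Theorem 1) | $HB^2\theta^{2R}$ |

*Table 1: Earlier and new results for $\zeta=\sigma=0$.*

**Remark 1 (Radii $r\ge B$).** Let $\zeta=0$ and $x^\star\in S^\star$. Gradient descent (GD) on a single machine never leaves $\mathbb B(x^\star,B)$. For $r\ge B$ it therefore solves (1) without communication, so only $r<B$ is of interest.

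**Remark 2 (Quadratics Do Not See the Radius).** Quadratics whose gradients agree on an open set have the same gradient everywhere. The quadratic hard instances of earlier work thus say nothing about $\mathcal E(r,K,R)$ for $r>0$.

These two remarks suggest thresholds of $B$ and $0$ respectively, which leads to our question:

> ***For which radii $r$ can local computation improve on accelerated mini-batch SGD over the class $\mathcal P^{H,B,\sigma}_{\zeta,r}$?***

The answer is neither of the two, and it depends on the number of machines. Define
$$r_c:=\Big(1-\frac1M\Big)B,\qquad \theta:=\frac{(M-1)(B-r)}{r},$$
so that $\theta<1$ exactly when $r>r_c$.

**Theorem 1 (Phase Transition).** *There is a numerical constant $C$ such that for all $M\ge2$, $R\ge1$ and $0\le r<B$,*
$$\mathcal E(r,K,R)\asymp\begin{cases}HB^2/R^2&\text{if } r<r_c\text{ and }K\ge1,\\ HB^2/R^5&\text{if } r=r_c\text{ and }K\ge CR^5\log(MR),\\ HB^2\,\theta^{2R}&\text{if } r>r_c\text{ and }K\ge2\theta^{-2R}.\end{cases}$$

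The first upper bound is that of accelerated GD on $F$. Section 3 gives the three lower bounds, and Sections 4 and 5 give the remaining upper bounds.

## 3 The Limited Value of Agreement Near the Optimum

We begin with an informal picture for two machines. Consider a simplex with vertices $p_0=0,p_1,\dots,p_R,x^\star$, which an algorithm can discover only in this order. Machine 1 owns the odd $p_j$ and machine 2 owns the even ones. Each machine accepts a convex combination of the vertices if it puts weight at most $q$ on the other machine's vertices. Its objective is the squared distance to the set it accepts.

Place $x^\star$ at distance about $B$ from the span of the other vertices. A point of the simplex within distance about $qB$ of $x^\star$ then has weight at least $1-q$ on $x^\star$, and both machines accept it. So the objectives agree on a ball of radius about $qB$. Yet if $q<1/2$, no combination that avoids $x^\star$ is accepted by both machines. With $M$ machines the corresponding condition is $q<1-1/M$.

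The next lemma is the quantitative version, and it also applies above the threshold. Fix $L_0>L_1>\dots>L_R>r'>0$ and put $L_{R+1}:=L_R$. Starting from $\gamma_0:=0$, define for $j\in[R+1]$

$$\varepsilon_j:=1-\frac{r'}{L_j},\qquad\theta_j:=\frac{(M-1)\varepsilon_j}{1-\varepsilon_j},\qquad\gamma_j:=\frac1{\varepsilon_j}+\frac{\gamma_{j-1}}{\theta_j},\tag{2}$$

and let

$$G^2:=\frac{M^2}{M-1}\sum_{j=1}^R\frac{\gamma_j^2}{L_{j-1}^2-L_j^2}+\frac{\gamma_{R+1}^2}{L_R^2}.\tag{3}$$

Let $N:=MR+1$. We name the standard basis of $\mathbb R^N$ by $e_{j,m}$, for $j\in[R]$ and $m\in[M]$, and one further vector $e_*$. Let $\Pi_{j,m}$ be the orthogonal projection onto the span of $\{e_{i,n}:i<j,\ n\in[M]\}\cup\{e_{j,m}\}$. These will be the directions visible to machine $m$ during round $j$.

**Lemma 1.** *There are a point $z^\star\in\mathbb R^N$ of norm $L_0$, compact convex sets $C_m\ni z^\star$, and affine functions $h_m$ such that:*

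- *(a) $C_m\cap\mathbb B(z^\star,r')$ is the same for all $m$;*
- *(b) $\Pi_{j,m}C_m\subseteq C_m$ for all $j$ and $m$;*
- *(c) $h_m\le0$ on $C_m$, $\|\nabla h_m\|=G$, and $\operatorname{avg}_mh_m(z)\ge1-G|z_*|$ for all $z$.*

By (b), a machine finds only one new direction per round, however long it works. By (c), a point without a component along $e_*$ cannot be close to all the sets.

**Lemma 2.** *If $r\le r'$ and $L_0\le B$, then $\mathcal E(r,K,R)\ge H/(2G^2)$ for every $K$.*

Splitting a chain of directions among machines goes back to Arjevani and Shamir (2015), and it also underlies the bound of Patel et al. (2024). The new ingredient is a chain with property (a). Lemma 2 combines it with standard tools: random rotations (Woodworth et al., 2018; Carmon et al., 2020), the staircase function of Nemirovski and Yudin (1983), and smoothing by infimal convolution (Guzmán and Nemirovski, 2015). Both lemmas are proved in Appendix A, where suitable choices of the $L_j$ give the following result.

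**Theorem 2 (Algorithm-independent Lower Bound).** *For all $K,R\ge1$,*
$$\mathcal E(r,K,R)\gtrsim\begin{cases}HB^2/R^2&\text{if }r<r_c,\\ HB^2/R^5&\text{if }r=r_c,\\ HB^2\theta^{2R}&\text{if }r_c<r<B.\end{cases}$$
*In the hard instances, all $F_m$ have the same unique minimizer $x^\star$ and are equal on $\mathbb B(x^\star,r)$.*

**Corollary 1 (Optimality of Mini-batch SGD).** *Let $r<r_c$, $\zeta\ge0$ and $\sigma B/\sqrt{MKR}\le HB^2$. The min-max error over $\mathcal P^{H,B,\sigma}_{\zeta,r}$ is*
$$\asymp\frac{HB^2}{R^2}+\frac{\sigma B}{\sqrt{MKR}},$$
*and accelerated mini-batch SGD attains it. For $r\le0.49B$ the hidden constants are numerical.*

**Remark 3 (Higher-order Heterogeneity).** Our hard objectives are equal on $\mathcal X_r$. Corollary 1 therefore continues to hold if we also bound second-order, or any higher-order, heterogeneity on $\mathcal X_r$. No assumption that only compares the objectives near the optimum can explain the benefit of local updates for general smooth convex problems.

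**Remark 4 (Order of Quantifiers).** On any one of these instances, a single machine would eventually find $x^\star$ by itself. Theorem 2 says that no budget $K$ that is independent of the instance and the dimension suffices.

### 3.1 Local GD Does Not Benefit from the Threshold

In a round of local GD, each machine takes $K$ gradient steps of size $\eta$ from the current model. The server then moves by $\beta$ times the average displacement. The model is initialized at zero.

**Proposition 1.** *For all $r<B$, $K,R\ge1$, $\eta\in(0,1/H]$ and $\beta>0$, there is an instance in $\mathcal P^{H,B,0}_{0,r}$ on which the final iterate of local GD satisfies*
$$F(x_R)-F^\star\ge\frac{H(B-r)^2}{250R}.$$

The proof, in Appendix A.4, follows Patel et al. (2024) in reducing a round to one gradient step on $F$. To exploit $r>r_c$ we will use a different local objective.

## 4 Exponential Convergence Above the Threshold

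Fix any $x^\star\in S^\star$ and write $f_m:=F_m-F_m(x^\star)$. A point $v$ that is good for machine $n$ becomes good for every machine once it is pulled far enough towards $x^\star$. Indeed, $|f_m-f_n|\le2\zeta r$ on $\mathbb B(x^\star,r)$, so convexity of $f_n$ gives

$$f_m\big(\alpha x^\star+(1-\alpha)v\big)\le(1-\alpha)f_n(v)+2\zeta r\qquad\text{whenever }(1-\alpha)\|v-x^\star\|\le r.\tag{4}$$

Machine $m$ does not know $x^\star$. It can, however, search for some point that repairs the other machines' proposals in the same way. This is a convex problem involving only $F_m$, and (4) shows that it has a good solution.

**The repair method.** Fix $\lambda\in(0,1]$ and put $\alpha:=\lambda/(M-1+\lambda)$. In round $j$, machine $m$ produces a point $v_j^m$. Write $\bar v_j:=\operatorname{avg}_mv_j^m$ and $u_j^m:=\operatorname{avg}_{n\ne m}v_j^n$, with $u^m_0:=0$. The point $v_j^m$ is obtained by running $\lfloor K/2\rfloor$ steps of GD with step-size $\eta$, started at $u_{j-1}^m$, on

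$$v\mapsto(1-\alpha)F_m(v)+F_m\big(\alpha v+(1-\alpha)u_{j-1}^m\big).\tag{5}$$

The second term is omitted when $j=1$. The output is

$$\hat x:=\frac1S\sum_{j=1}^R\lambda^{j-1}\bar v_j,\qquad S:=\sum_{j=1}^R\lambda^{j-1}.\tag{6}$$

Each machine can compute $u_j^m$ from $\bar v_j$, so the method communicates one average per round, as local GD does.

The output gives the *first* round the largest weight, and each later round repairs the one before it. This explains the threshold. By (4), one unit of weight on a machine's proposal can be repaired by $(B-r)/r$ units from each of the other $M-1$ machines. Those $\theta$ units need repair in turn, and the process dies out exactly when $\theta<1$.

The next lemma does the bookkeeping. We allow $\lambda$ to vary between rounds for use in Section 5. Let $\Phi_m(x):=f_m(x)-\langle\nabla F_m(x^\star),x-x^\star\rangle\ge0$.

**Lemma 3.** *Let $\lambda_j>0$, $\alpha_j:=\lambda_j/(M-1+\lambda_j)$ and $w_j^m:=\alpha_jv_j^m+(1-\alpha_j)u_{j-1}^m$. Let $a_1,\dots,a_J>0$ sum to one. Put $c_J:=a_J$, and suppose that $c_j:=a_j-a_{j+1}/\lambda_{j+1}\ge0$ for $j<J$. Define*
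$$\hat x:=\sum_{j=1}^Ja_j\bar v_j,\qquad\hat x^m:=\hat x+\sum_{j=1}^Jc_j(v_j^m-\bar v_j).$$
*Then $\hat x^m$ equals the convex combination*
$$\hat x^m=\frac{a_1}Mv_1^m+\sum_{j=2}^J\frac{a_j}{M\alpha_j}w_j^m+\frac{M-1}M\sum_{j=1}^Jc_jv_j^m,\tag{7}$$
*and*
$$F(\hat x)-F^\star\le2\operatorname{avg}_m\Phi_m(\hat x^m)+H\operatorname{avg}_m\|\hat x^m-\hat x\|^2.\tag{8}$$

Every point in (7) is one at which machine $m$ has tried to make its own objective small. This yields the following guarantee, proved in Appendix B.

**Theorem 3 (Repair Method).** *Consider an instance in $\mathcal P^{H,B,0}_{\zeta,r}$ with $r_c<r<B$. Let $K\ge2$, $\lambda\in[\theta,1]$ and $\bar B:=r/(1-\alpha)\in[B,2B]$. Suppose that $\eta\le1/H$ and that $t:=\eta\lfloor K/2\rfloor$ satisfies $6t\zeta R\le\bar B-B$. Then*
$$F(\hat x)-F^\star\le\frac{H\bar B^2\lambda^{2R-2}}{S^2}+\frac1S\Big(\frac{4B^2}t+12R\zeta\bar B\Big).$$
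*In particular, for $\zeta=0$ the choice $\lambda=\theta$, $\eta=1/H$ gives*
$$F(\hat x)-F^\star\le HB^2\Big(\theta^{2R-2}+\frac{12}K\Big).$$

For moderate $K$ it is better to take $\lambda$ close to one.

**Corollary 2.** *In the same setting, let $R\ge2\ln K/(1-\theta)$. With $\lambda=K^{-1/R}$ and a suitable $\eta$,*
$$F(\hat x)-F^\star\preceq\Big(\frac{HB^2}{KR}+\frac{\zeta B^2}{r-r_c}\Big)\ln K .$$

Up to the logarithm, the first term is the rate of local GD on a fully homogeneous problem. For fixed $M$ and $r/B$, and up to logarithms, the bound beats accelerated mini-batch SGD when $K\gg R$ and $\zeta\ll HB/R^2$. The local SGD bound of Woodworth et al. (2020) does so in the same regime, but it requires $\mathcal X=\mathbb R^d$.

**Remark 5 (No Conditioning Is Involved).** Linear rates for convex feasibility are classical under a regularity condition on the intersection, and they degrade with the regularity constant (Bauschke and Borwein, 1996). Assumption 1 bounds no such constant: the sets in the proof of Proposition 1 meet at an arbitrarily small angle. The rate $\theta$ depends only on $M$ and $r/B$.

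## 5 The Critical Radius

At $r=r_c$, the weights (6) with $\lambda=\theta=1$ are uniform, and the first term in Theorem 3 is only $HB^2/R^2$. Two changes close the gap to the lower bound.

First, we leave a small equal weight $c_j$ unrepaired in every round. The resulting errors are made to cancel by the dual variables of consensus ADMM (see Boyd et al., 2011). Second, disagreement between the machines certifies that their average has moved towards $x^\star$. That progress pushes the problem above the threshold, so we let it lower $\lambda_j$.

Rescale so that $H=B=1$. Put $t:=R^5$, $\bar v_0:=0$ and $z_0^m:=0$. In round $j$, machine $m$ computes $v_j^m$ by $\lfloor K/2\rfloor$ steps of GD with step-size $1/(1+2t)$, started at $\bar v_{j-1}-z_{j-1}^m$, on

$$\Theta_j^m(v):=\tfrac12\|v-\bar v_{j-1}+z_{j-1}^m\|^2+tf_m(v)+tf_m\big(\alpha_jv+(1-\alpha_j)u_{j-1}^m\big).\tag{9}$$

The last term is omitted when $j=1$, and $\alpha_j$ is as in Lemma 3. Note that $\nabla f_m=\nabla F_m$, so no knowledge of $x^\star$ is needed. After communicating, the machines set $z_j^m:=z_{j-1}^m+v_j^m-\bar v_j$ and

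$$s_j^2:=\operatorname{avg}_m\|v_j^m-\bar v_j\|^2,\qquad Z_j^2:=\operatorname{avg}_m\|z_j^m\|^2,\qquad b_j^2:=Z_j^2+\sum_{i\le j}s_i^2,$$

$$\ln\lambda_{j+1}:=M\Big(\frac1{2R}+\sqrt M\,s_j-\frac{b_j^2}2\Big).\tag{10}$$

For $J\in[R]$, define the weights

$$a_j:=\frac1{A_J}\sum_{i=j}^J\ \prod_{l=j}^{i-1}\lambda_{l+1}^{-1},\qquad A_J:=\sum_{1\le j\le i\le J}\ \prod_{l=j}^{i-1}\lambda_{l+1}^{-1}.\tag{11}$$

The output is $\hat x=\sum_{j\le J}a_j\bar v_j$, for the $J$ that minimizes $Z_J/A_J$. If $R<100$ we simply output zero.

**Theorem 4 (Critical Rate).** *There is a numerical constant $C$ such that, on $\mathcal P^{H,B,0}_{0,r_c}$ with $K\ge CR^5\log(MR)$, this method satisfies $F(\hat x)-F^\star\lesssim HB^2/R^5$.*

The proof is in Appendix C. Together with Theorems 2 and 3, it completes the proof of Theorem 1.

## 6 Discussion

The domain of a heterogeneity assumption matters as much as the size of its bound. Even with $\zeta=0$, local computation has no worst-case value until the agreement extends a $1-1/M$ fraction of the way from the optimum to the initialization. For many machines this is nearly the whole way, which supports the view of Patel et al. (2026) that a useful assumption must control the geometry globally. As $r$ crosses the threshold, the number of rounds needed for accuracy $\epsilon$ falls from $\epsilon^{-1/2}$ through $\epsilon^{-1/5}$ to $\log(1/\epsilon)$.

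Below the threshold our characterization covers every $K$ and $\zeta$, and it allows noise. At and above the threshold it is tight only for exact gradients, exact agreement and large $K$. We do not claim that Corollary 2 is optimal in $K$ or $\zeta$, and we have not optimized the dependence on $M$ in Theorem 4. Our hard instances are also high-dimensional, and their Hessians change abruptly. Since the threshold for quadratics is zero by Remark 2, this suggests a further question.

> **Open Problem.** How does the min-max error depend on $r$ when every $F_m$ has a $Q$-Lipschitz Hessian?

## Appendix A: Missing Details from Section 3

### A.1 Proof of Lemma 1

Let $\ell_j:=\sqrt{(L_{j-1}^2-L_j^2)/M}$. We call the following points *vertices*:
$$p_j:=\sum_{i\le j}\sum_{n\in[M]}\ell_ie_{i,n}\quad(0\le j\le R),\qquad p_{j,m}:=p_{j-1}+\ell_je_{j,m},\qquad z^\star:=p_R+L_Re_* .$$
Every vertex lies coordinatewise between $0$ and $z^\star$, and $\|z^\star-p_j\|=L_j$. Let $\Delta$ be the convex hull of the vertices, and define
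$$D:=\Delta\cap\mathbb B(z^\star,r'),\qquad C_m:=\operatorname{conv}\big(D\cup\Pi_{1,m}D\cup\dots\cup\Pi_{R,m}D\big).$$

The map $\Pi_{j,m}$ fixes $p_i$ and $p_{i,n}$ for $i<j$. It sends $p_{j,n}$ to $p_{j-1}$ for $n\ne m$, and it sends every other vertex to $p_{j,m}$. Hence $D\subseteq C_m\subseteq\Delta$, so $C_m\cap\mathbb B(z^\star,r')=D$. This is (a). Part (b) follows from $\Pi_{j,m}\Pi_{i,m}=\Pi_{\min(i,j),m}$.

For (c), define
$$h_m(z):=1+\sum_{j=1}^R\frac{\gamma_j}{\ell_j}\big(\operatorname{avg}_{n\ne m}z_{j,n}-z_{j,m}\big)-\frac{\gamma_{R+1}}{L_R}z_* .$$
By (3), $\|\nabla h_m\|=G$. Also $\operatorname{avg}_mh_m(z)=1-\gamma_{R+1}z_*/L_R\ge1-G|z_*|$. The values at the vertices are
$$h_m(p_j)=1,\quad h_m(p_{j,m})=1-\gamma_j,\quad h_m(p_{j,n})=1+\frac{\gamma_j}{M-1}\ \ (n\ne m),\quad h_m(z^\star)=1-\gamma_{R+1}.$$
Since $\varepsilon_j$ and $\theta_j$ are non-increasing, induction on (2) shows that $\gamma_j$ is non-decreasing.

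Write $z\in D$ as a convex combination of vertices, and fix $j\in[R]$. Let $q$ be the total weight on the vertices that $\Pi_{j,m}$ does not send to $p_{j,m}$. These vertices vanish on the support of $z^\star-p_j$. Therefore $r'\ge\|z-z^\star\|\ge qL_j$, that is, $q\le1-\varepsilon_j$. Their images under $\Pi_{j,m}$ satisfy $h_m\le1+\gamma_{j-1}/(M-1)$. It follows that
$$h_m(\Pi_{j,m}z)\le1-(1-q)\gamma_j+\frac{q\gamma_{j-1}}{M-1}\le1-\varepsilon_j\gamma_j+\frac{(1-\varepsilon_j)\gamma_{j-1}}{M-1}=0,$$
where the equality is (2).

For $z$ itself, let $q$ be the weight on the vertices other than $z^\star$. The coordinate $e_*$ gives $q\le1-\varepsilon_{R+1}$, and the same computation with $j=R+1$ gives $h_m(z)\le0$. Thus $h_m\le0$ on $C_m$. ∎

### A.2 Proof of Lemma 2

Since $G$ is continuous in $r'$ and $L_0$, we may assume $r<r'$ and $L_0<B$.

**The instance.** Let $T:=KR$. Choose $\nu_1>\dots>\nu_T>\nu_{T+1}=0$ with $\sum_i\nu_i^2=B^2-L_0^2$. Let $\delta\in(0,B)$ be small enough that
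$$r+2\delta\sqrt N\le r',\qquad3\delta\sqrt N<1/G,\qquad\nu_i-\nu_{i+1}>4\delta\ \text{ for all }i\in[T].$$
Draw a uniformly random orthonormal frame in $\mathbb R^d$, consisting of the columns of $U\in\mathbb R^{d\times N}$ and of vectors $y_1,\dots,y_T$. Put $x^\star:=Uz^\star+\sum_i\nu_iy_i$, which has norm $B$. With $\mathcal Q:=[-2\delta,2\delta]^N$, define
$$W_m:=\{w\in\mathbb B(0,B):U^\top w\in C_m+\mathcal Q\},$$
$$g(w):=\max\Big\{0,\ \max_{i\in[T]}\big(\nu_i-\langle y_i,w\rangle\big),\ \delta\Big(1-\frac{\langle x^\star,w\rangle}{B^2}\Big)\Big\},$$
$$F_m(x):=H\min_{w\in W_m}\Big\{\delta g(w)+\tfrac12\|x-w\|^2\Big\}.\tag{12}$$
The function $g$ serves only to make the minimizer unique.

**The instance is in the class.** As a Moreau envelope, $F_m$ is convex and $H$-smooth. Its gradient is $H(x-w)$, where $w$ attains the minimum in (12). On $\mathbb B(0,B)$ the function $g$ is non-negative and vanishes only at $x^\star$, which belongs to every $W_m$. So each $F_m$ has the unique minimizer $x^\star$, with value zero.

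Suppose $w\in W_m\cap\mathbb B(x^\star,r)$. Then $U^\top w\in c+\mathcal Q$ for some $c\in C_m$ with $\|c-z^\star\|\le r+2\delta\sqrt N\le r'$. By Lemma 1(a), $c$ lies in every $C_n$, so $w$ lies in every $W_n$. Hence $W_m\cap\mathbb B(x^\star,r)$ does not depend on $m$.

The proximal map $x\mapsto w$ is non-expansive and fixes $x^\star$. For $x\in\mathbb B(x^\star,r)$, the minimum in (12) may therefore be restricted to this common set. So the $F_m$ are equal on $\mathbb B(x^\star,r)$, and so are their gradients.

**A surrogate oracle.** Consider the $k$-th query $x$ of machine $m$ in round $j$, and put $i:=(j-1)K+k$. Define
$$W_{j,m}:=\{w\in\mathbb B(0,B):\Pi_{j,m}U^\top w\in\Pi_{j,m}C_m+\mathcal Q\}\supseteq W_m,$$
$$g_i(w):=\max\Big\{0,\ \max_{l\le i}\big(\nu_l-\langle y_l,w\rangle\big)\Big\}\le g(w).$$
The surrogate oracle returns $H(x-w)$, where $w$ minimizes $\delta g_i(\cdot)+\frac12\|x-\cdot\|^2$ over $W_{j,m}$. Let $\bar w$ be the projection of $x$ onto $W_{j,m}$. The point $w$ is the projection of $x-\delta\xi$ onto the same set, for some $\xi\in\partial g_i(w)$. As $\|\xi\|\le1$, we get $\|w-\bar w\|\le\delta$.

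Run the algorithm against the surrogate oracle. Then $x$ and $\bar w$ are determined by the algorithm's random seed, the columns of $U$ selected by $\Pi_{j,m}$, and $y_1,\dots,y_{i-1}$. Call the remaining frame vectors *hidden* for this query.

Conditionally on the data just listed, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-N-T$. Since $\|\bar w\|\le B$, Chebyshev's inequality shows that its inner product with $\bar w$ exceeds $\delta$ in absolute value with probability at most $B^2/(\delta^2(d-N-T))$. The same bound holds for $\langle Ue_*,\bar x\rangle$, where $\bar x$ is the projection of the output $\hat x$ onto $\mathbb B(0,B)$.

Let $\Omega$ be the event that all these inner products, over all queries, are at most $\delta$ in absolute value. By a union bound, $\Pr(\Omega)\to1$ as $d\to\infty$, uniformly over algorithms.

**On $\Omega$ the surrogate answers are correct.** On $\Omega$, the point $w$ has inner product at most $2\delta$ in absolute value with every hidden vector. Together with Lemma 1(b), this gives $U^\top w\in C_m+\mathcal Q$, so $w\in W_m$. Moreover,
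$$\nu_i-\langle y_i,w\rangle\ge\nu_i-2\delta>\nu_{i+1}+2\delta .$$
The right-hand side bounds, at $w$, every piece of $g$ that is missing from $g_i$. Hence $g(w)=g_i(w)$.

Thus $w$ solves a relaxation of (12), is feasible for (12), and has the same objective value in both problems. It therefore solves (12). By induction over the queries, the true run and the surrogate run coincide on $\Omega$.

**The error.** Let $w\in W_m$. By Lemma 1(c) and $\|\bar x-w\|\le\|\hat x-w\|$,
$$h_m(U^\top\bar x)\le G\big(\|\hat x-w\|+2\delta\sqrt N\big).$$
On $\Omega$ we also have $\operatorname{avg}_mh_m(U^\top\bar x)\ge1-G\delta$. Hence $\operatorname{avg}_m\operatorname{dist}(\hat x,W_m)\ge1/G-3\delta\sqrt N$. Since $F_m\ge\frac H2\operatorname{dist}(\cdot,W_m)^2$, Jensen's inequality gives
$$\mathbb E[F(\hat x)]-F^\star\ge\Pr(\Omega)\cdot\frac H2\Big(\frac1G-3\delta\sqrt N\Big)^2 .$$
Some fixed frame gives at least this average error. Letting $d\to\infty$ and then $\delta\to0$ proves the lemma. ∎

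### A.3 Proofs of Theorem 2 and Corollary 1

The class shrinks as $r$ grows, so we may assume $r>0$. We apply Lemma 2 with $r'=r$ and $L_0=B$. Then $\theta_j=(M-1)(L_j-r)/r$, and unrolling (2) gives
$$\gamma_j=\sum_{i=1}^j\frac1{\varepsilon_i}\prod_{l=i+1}^j\frac1{\theta_l}.$$

**Case $r<r_c$.** Let $L:=\frac12\big(B+\frac{Mr}{M-1}\big)<B$, and take $L_j^2:=B^2-j(B^2-L^2)/R$. Then $\varepsilon_j\ge1-r/L>0$ and $\theta_j\ge(M-1)(L-r)/r>1$. So $\gamma_j\lesssim1$, and (3) gives $G^2\lesssim R^2/B^2$.

**Case $r=r_c$.** Take $L_j:=B\big(1-j/(2MR^2)\big)$ for $j\le R$. Then $\theta_j\ge1-1/(2R)$ and $\varepsilon_j\ge1/(2M)$. Since $(1-1/(2R))^R\ge1/2$, we get $\gamma_j\le4Mj$. Also $L_{j-1}^2-L_j^2\ge B^2/(2MR^2)$. Hence $G^2\lesssim R^5/B^2$.

**Case $r_c<r<B$.** Take $L_j:=B-\frac12(B-r)\theta^{R-j}$ for $j\in[R]$. Then $\varepsilon_j\ge(B-r)/(2B)$, $\theta_j=\theta(1-\frac12\theta^{R-j})$ for $j\in[R]$, and $\theta_{R+1}=\theta/2$. Because
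$$\prod_{k\ge0}\big(1-\tfrac12\theta^k\big)\ge e^{-1/(1-\theta)},$$
we get $\gamma_j\lesssim\theta^{-j}$. Also $L_{j-1}^2-L_j^2\gtrsim B^2\theta^{R-j}$. Therefore
$$B^2G^2\lesssim\sum_{j=1}^R\theta^{-R-j}+\theta^{-2R}\lesssim\theta^{-2R}.$$
This proves Theorem 2.

We turn to Corollary 1. The upper bound is that of Lan (2012), applied with $R$ steps and variance $\sigma^2/(MK)$. The class $\mathcal P^{H,B,\sigma}_{\zeta,r}$ contains the instances of Theorem 2. It also contains the homogeneous problems, on which every algorithm has worst-case error of order at least $\min\{\sigma B/\sqrt{MKR},HB^2\}$ (Nemirovski and Yudin, 1983; Woodworth et al., 2021). The larger of the two lower bounds is at least half their sum.

For $r\le0.49B$, take the two-machine instance with radius $0.49B$, and give each of its two objectives to at least $\lfloor M/2\rfloor$ machines. The surrogate argument in A.2 is unaffected when several machines hold the same objective. The error decreases by at most a factor of $3/2$. ∎

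### A.4 Proof of Proposition 1

Suppose $F_m=\frac H2\operatorname{dist}(\cdot,C_m)^2$ for closed convex sets $C_m$. A step with $\eta\le1/H$ moves a point along the segment to its projection, and leaves that projection unchanged. One round of local GD is therefore
$$x\mapsto x-\frac{\tilde\beta}H\nabla F(x),\qquad\tilde\beta:=\beta\big(1-(1-\eta H)^K\big).$$
We work in $\mathbb R^2$ with $x^\star:=(0,B)$. If $\tilde\beta\ge2$, take $C_m=\{x^\star\}$ for all $m$. The distance to $x^\star$ never decreases, so the error is at least $HB^2/2$.

If $\tilde\beta<2$, let $\ell:=B-r$ and $k:=1/(2\sqrt R)$, and define
$$C_0:=\{(a,h):|a|\le k\ell/2\},\qquad C_\pm:=C_0\cap\{(a,h):\pm a\ge k(\ell/2-h)\}.$$
Give each of $C_+$ and $C_-$ to $\lfloor M/2\rfloor$ machines, and give $C_0$ to the remaining machine if $M$ is odd. Put $\omega:=2\lfloor M/2\rfloor/M\in[2/3,1]$.

The three sets contain $x^\star$ and coincide on $\{h\ge\ell\}\supseteq\mathbb B(x^\star,r)$. Projections onto them map this ball into itself, so the objectives are equal on it.

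Let $x=(0,\ell/2-g)$ with $g\in[0,\ell/2]$. Its projection onto $C_\pm$ is $x+\frac{kg}{1+k^2}(\pm1,k)$. A round thus keeps the first coordinate at zero and multiplies $g$ by
$$1-\frac{\tilde\beta\omega}{4R+1}\in\Big[1-\frac1{2R},\,1\Big].$$
Starting from $g=\ell/2$, we end with $g\ge\ell/4$, and
$$F(x_R)=\frac{\omega Hg^2}{2(4R+1)}\ge\frac{H\ell^2}{240R}.$$

Finally, replace $F_m$ by $(1-\kappa)F_m+\frac{\kappa H}2\|x-x^\star\|^2$ with $\kappa\in(0,1)$. Now $S^\star=\{x^\star\}$ and $F^\star=0$, so the instance lies in $\mathcal P^{H,B,0}_{0,r}$. The final error is continuous in $\kappa$, so it exceeds $H\ell^2/(250R)$ for small $\kappa$. ∎

## Appendix B: Missing Details from Section 4

### B.1 Proof of Lemma 3

We have $\bar v_j=\frac1Mv_j^m+\frac{M-1}Mu_j^m$ and $v_j^m-\bar v_j=\frac{M-1}M(v_j^m-u_j^m)$. Substituting both into the definition of $\hat x^m$ gives
$$\hat x^m=\frac1M\sum_{j=1}^Ja_jv_j^m+\frac{M-1}M\sum_{j=2}^J\frac{a_j}{\lambda_j}u_{j-1}^m+\frac{M-1}M\sum_{j=1}^Jc_jv_j^m .$$
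This is (7), because $(M-1)/\lambda_j=(1-\alpha_j)/\alpha_j$. The coefficients in (7) are non-negative. Taking all the points equal shows that they sum to one.

Since $\Phi_m$ is non-negative and $H$-smooth, $\|\nabla\Phi_m\|^2\le2H\Phi_m$. Hence
$$\Phi_m(x)\le\Phi_m(y)+\sqrt{2H\Phi_m(y)}\,\|x-y\|+\tfrac H2\|x-y\|^2\le2\Phi_m(y)+H\|x-y\|^2 .$$
Take $x=\hat x$ and $y=\hat x^m$, and use $\operatorname{avg}_m\Phi_m=F-F^\star$ to obtain (8). ∎

### B.2 Proof of Theorem 3

We use the standard guarantee for $k$ steps of GD with $\eta\le1/H$ on a convex $H$-smooth function $\phi$: for every $x$,
$$\|v_k-x\|^2+2\eta k\,\phi(v_k)\le\|v_0-x\|^2+2\eta k\,\phi(x).\tag{13}$$
The objective (5) is $H$-smooth because $1-\alpha+\alpha^2\le1$. Since $\|\nabla F_m(x^\star)\|\le\zeta$, we also have
$$0\le\Phi_m(x)\le f_m(x)+\zeta\|x-x^\star\|.\tag{14}$$
Define
$$\Psi_j^m:=\|v_j^m-x^\star\|^2+2t(1-\alpha)f_m(v_j^m),\qquad\delta:=2t\zeta\bar B .$$

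**One round.** By (13) with $x=x^\star$, we have $\Psi_1^m\le B^2$. Let $j\ge2$, and suppose that all $v_{j-1}^n$ lie in $\mathbb B(x^\star,\bar B)$. Then (4) applies to each of them. Using (13), then convexity, then (4),
$$\begin{aligned}\Psi_j^m+2tf_m(w_j^m)&\le\|u_{j-1}^m-x^\star\|^2+2tf_m\big(\alpha x^\star+(1-\alpha)u_{j-1}^m\big)\\&\le\operatorname{avg}_{n\ne m}\Psi_{j-1}^n+2\delta .\end{aligned}\tag{15}$$

**The iterates stay close to $x^\star$.** We show by induction on $j$ that
$$\|v_j^m-x^\star\|\le\bar B\qquad\text{and}\qquad\Psi_j^m\le B^2+3(j-1)\delta .$$
Assume this for the earlier rounds, and suppose that $\ell:=\|v_j^m-x^\star\|>\bar B$. For $j\ge2$ we then have $\|w_j^m-x^\star\|\le\ell$. Combining (14) with (15), or with $\Psi_1^m\le B^2$ when $j=1$, gives
$$\ell^2\le B^2+3(j-1)\delta+4t\zeta\ell\le B^2+6Rt\zeta\ell<B\ell+(\bar B-B)\ell=\bar B\ell .$$
This contradicts $\ell>\bar B$, so $\ell\le\bar B$. For $j\ge2$, (14) now gives $2tf_m(w_j^m)\ge-\delta$, and (15) gives the bound on $\Psi_j^m$.

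**Summing over rounds.** Average (15) over $m$ and sum over $j=2,\dots,R$. Adding the inequality $2t(1-\alpha)\operatorname{avg}_mf_m(v_1^m)\le B^2$ gives
$$2t\operatorname{avg}_m\Big[(1-\alpha)f_m(v_1^m)+\sum_{j=2}^Rf_m(w_j^m)+(1-\alpha)f_m(v_R^m)\Big]\le2B^2+2(R-1)\delta .$$
By (14), replacing $f_m$ with $\Phi_m$ increases the left-hand side by at most $(R+1)\delta$. Since $1-\alpha\ge1/2$ and $\Phi_m\ge0$,
$$\operatorname{avg}_m\Big[\Phi_m(v_1^m)+\sum_{j=2}^R\Phi_m(w_j^m)+\Phi_m(v_R^m)\Big]\le\frac{2B^2}t+6R\zeta\bar B .\tag{16}$$

Apply Lemma 3 with $J=R$, $\lambda_j=\lambda$ and $a_j=\lambda^{j-1}/S$, so that $c_j=0$ for $j<R$. We have $a_j/(M\alpha)=a_{j-1}(M-1+\lambda)/M$, so every coefficient in (7) is at most $1/S$. By convexity, $\operatorname{avg}_m\Phi_m(\hat x^m)$ is at most $1/S$ times the right-hand side of (16). Moreover,
$$\operatorname{avg}_m\|\hat x^m-\hat x\|^2=a_R^2\operatorname{avg}_m\|v_R^m-\bar v_R\|^2\le a_R^2\bar B^2 .$$
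The first claim now follows from (8). For the second, note that $\lambda=\theta$ gives $\bar B=B$, and use $S\ge1$ and $\lfloor K/2\rfloor\ge K/3$. ∎

### B.3 Proof of Corollary 2

We have $1-\lambda\le(\ln K)/R\le(1-\theta)/2$. Hence $\lambda\ge(1+\theta)/2$, and
$$\bar B-B=\frac{r(\lambda-\theta)}{M-1}\ge\frac{r-r_c}2,\qquad S=\frac{1-1/K}{1-\lambda}\ge\frac R{2\ln K},\qquad\lambda^{2R-2}\le\frac4{K^2}.$$
Choose $\eta$ so that $t=\min\{\lfloor K/2\rfloor/H,\ (r-r_c)/(12\zeta R)\}$, and substitute into Theorem 3. ∎

## Appendix C: Missing Details from Section 5

### C.1 Proof of Theorem 4

For $R<100$ the output has error at most $HB^2/2$, so assume $R\ge100$. Recall that $H=B=1$ and $r=1-1/M$. Since $\zeta=0$, we have $f_m=\Phi_m\ge0$. Also $\operatorname{avg}_mz_j^m=0$ for all $j$. Put
$$E_j:=\operatorname{avg}_mf_m(v_j^m),\qquad E_j':=\operatorname{avg}_mf_m(w_j^m),$$
with $E_0=E_1'=Z_0=b_0=0$.

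**Step 1: an invariant.** We claim that for $0\le j\le R$,
$$\|\bar v_j-x^\star\|^2+b_j^2+2tE_j+2t\sum_{i=1}^jE_i'\le1+\frac j{R^2}.\tag{17}$$
This holds for $j=0$. Assume it for $j-1$. If $j\ge2$, then for every machine $n$,
$$\begin{aligned}\|v_{j-1}^n-x^\star\|&\le\sqrt{1+1/R-b_{j-1}^2}+\sqrt M\,s_{j-1}\\&\le1+\frac{\ln\lambda_j}M\le\frac{M-1+\lambda_j}M=\frac r{1-\alpha_j}.\end{aligned}$$
The second inequality uses $\sqrt{1+x}\le1+x/2$ and (10). So (4) applies, and together with convexity it gives
$$2\operatorname{avg}_m\Theta_j^m(x^\star)\le\|\bar v_{j-1}-x^\star\|^2+Z_{j-1}^2+2tE_{j-1}\le2 .\tag{18}$$
For $j=1$, (18) is immediate.

The function $\Theta_j^m$ is $1$-strongly convex and $(1+2t)$-smooth. Its minimizer $v^\circ$ satisfies
$$2\Theta_j^m(v^\circ)+\|v^\circ-x^\star\|^2\le2\Theta_j^m(x^\star)\le2M .$$
So $v^\circ$ is within distance $\sqrt{2M}$ of both $x^\star$ and the starting point of GD. Consequently,
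$$e:=\|v_j^m-v^\circ\|\le\sqrt{2M}\exp\Big(-\frac{\lfloor K/2\rfloor}{1+2t}\Big).$$
Replacing $v^\circ$ by $v_j^m$ increases $2\Theta_j^m(\cdot)+\|\cdot-x^\star\|^2$ by at most $(2+2t)e^2+2\sqrt{2M}\,e$. For $C$ large enough this is at most $1/R^2$, and therefore
$$2\Theta_j^m(v_j^m)+\|v_j^m-x^\star\|^2\le2\Theta_j^m(x^\star)+1/R^2 .$$

We average this over $m$, using the identities
$$\operatorname{avg}_m\|v_j^m-x^\star\|^2=\|\bar v_j-x^\star\|^2+s_j^2,$$
$$\operatorname{avg}_m\|v_j^m-\bar v_{j-1}+z_{j-1}^m\|^2=\|\bar v_j-\bar v_{j-1}\|^2+Z_j^2 .$$
With (18), this yields
$$\|\bar v_j-x^\star\|^2+s_j^2+Z_j^2+2t(E_j+E_j')\le\|\bar v_{j-1}-x^\star\|^2+Z_{j-1}^2+2tE_{j-1}+\frac1{R^2},$$
which proves (17).

**Step 2: the error of each candidate.** By (17), all $E_j$ and $E_j'$ are at most $1/t$. The weights (11) have $c_j=1/A_J$ for every $j\le J$, so $\hat x^m-\hat x=z_J^m/A_J$. The coefficients in (7) do not depend on $m$. Lemma 3 and convexity therefore give
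$$F(\hat x)-F^\star\le\frac2{R^5}+\Big(\frac{Z_J}{A_J}\Big)^2 .\tag{19}$$
It remains to find one $J$ with $Z_J/A_J\lesssim R^{-5/2}$.

**Step 3: a window of slow growth.** We argue as in Borel's growth lemma. Let
$$\Lambda_j:=1+R\min_{j\le i\le R}b_i^2 .$$
This sequence is non-decreasing, and $1\le\Lambda_j\le R+2$ by (17). In particular $R/(8\sqrt{\Lambda_j})\ge1$. Set $j_0:=1$ and
$$j_{k+1}:=j_k+\Big\lceil\frac R{8\sqrt{\Lambda_{j_k}}}\Big\rceil,$$
and stop at the first $k$ with $\Lambda_{j_{k+1}}\le4\Lambda_{j_k}$. Up to that point $\Lambda_{j_k}\ge4^k$, so the $k$-th increment is at most $2^{-k}R/4$. All indices thus stay below $1+R/2$, and the procedure terminates.

Write $p:=j_k$, $q:=j_{k+1}$ and $\Lambda:=\Lambda_p$. By the definition of $\Lambda_q$, there is a $J\in[q,R]$ with $b_J^2\le4\Lambda/R$. We have obtained
$$q-p\ge\frac R{8\sqrt\Lambda},\qquad Z_J^2+\sum_{l\le J}s_l^2\le\frac{4\Lambda}R,\qquad b_l^2\ge\frac{\Lambda-1}R\ \text{ for }p\le l\le R.\tag{20}$$

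**Step 4: the total weight is large.** Let $p\le j\le i\le q$ and $\xi:=(i-j)\Lambda/R$. By (20) and the Cauchy–Schwarz inequality, $\sum_{l=j}^{i-1}s_l\le2\sqrt\xi$. Then (10) gives
$$-\sum_{l=j}^{i-1}\ln\lambda_{l+1}\ge M\Big(\frac\xi2-1-2\sqrt{M\xi}\Big)\ge M\Big(\frac\xi4-1-4M\Big)\ge\frac\xi2-5M^2 .$$
At least $(q-p)^2/8\ge R^2/(512\Lambda)$ of these pairs $(j,i)$ satisfy $i-j\ge(q-p)/2$, and for them $\xi\ge\sqrt\Lambda/16$. Keeping only these terms in (11),
$$A_J\ge\frac{R^2}{512\Lambda}\exp\Big(\frac{\sqrt\Lambda}{32}-5M^2\Big).$$
Since $Z_J\le2\sqrt{\Lambda/R}$, we conclude that
$$\frac{Z_J}{A_J}\le1024\,e^{5M^2}\,\Lambda^{3/2}e^{-\sqrt\Lambda/32}\,R^{-5/2}.$$
The factor $\Lambda^{3/2}e^{-\sqrt\Lambda/32}$ is bounded by a numerical constant. Substituting into (19) finishes the proof. ∎
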